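\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{When does weight sharing limit a periodic convolutional neural network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{periodic CNN} applies circular convolutions to a signal with $c$ channels of length $d\ge3$ and never changes the size of the signal. It is therefore a special fully connected network of width $cd$. We ask whether it can uniformly approximate every fully connected network of that width. For piecewise $C^1$ nonlinear activations without a bounded plateau, we show that it can, with filters of length three and no additional neuron, except in exactly one case: a single channel combined with a clipping activation such as ReLU or hard tanh. In that case we prove a rigidity theorem for level sets. It yields an explicit function on the torus which a fully connected network of width $d$ computes exactly on a large ball, and which no periodic CNN of any depth approximates there better than a constant does.
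\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) is a fully connected network whose weights are shared between positions. When a narrow CNN fails to approximate a function, the cause may be the small number of neurons, or it may be the sharing. To separate the two causes we ask: \emph{at equal width and unlimited depth, does weight sharing reduce the class of functions that can be approximated?}

The periodic CNN of Liu \cite{Liu} is a natural place to ask this. It has one channel, ReLU activation, circulant $d\times d$ weight matrices, and biases that may vary at a few positions. Its width equals its input dimension, so there is no spare neuron. Moreover, a product of circulant matrices is circulant, so a dense layer cannot be factored into circular convolutions. We study this architecture with a general activation and with any number $c$ of channels, the same in the input and in every layer.

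Our main result is a classification: \textbf{periodic CNNs have the same uniform closure as fully connected networks of the same width, unless there is one channel and the activation is a clip, such as ReLU; in that case the closure is strictly smaller.} The hypotheses cover ReLU, leaky ReLU, ELU, GELU, softplus, sigmoid, tanh and hard tanh. Up to rescalings of the activation, the exceptional case is essentially the network of \cite{Liu} itself.

This settles the question in \cite[Section 4]{Liu} about activations beyond ReLU, in the following sense. With sigmoid or tanh, every obstruction to uniform approximation is already an obstruction for fully connected networks of width $d$. With ReLU there is a further obstruction, caused by the convolution. It comes from a phase constraint at each Fourier frequency, and it disappears if the ReLU is given an arbitrarily small leak or if the signal has two channels.

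Section 2 fixes the architecture and collects the maps that it simulates directly. Section 3 proves the two approximation theorems, the rigidity theorem and the counterexample. Section 4 lists open problems.

The closest earlier results factor a dense matrix into structured ones. Araujo et al.\ \cite{ANCA} simulate dense ReLU networks at equal width by complex diagonal--circulant layers, using \cite{HP}. Liu, Jiao and Lim \cite{LJL} replace dense layers by Toeplitz layers, using \cite{YL}. In both cases the allowed matrices generate all matrices. Ours lie in a proper subalgebra, and for ReLU no argument of that kind can work (Remark~\ref{rem:nolinear}). Other constructions spend additional neurons. Zhou \cite{Zhou} lets the width grow with the depth, Petersen and Voigtlaender \cite{PV} use a whole channel of a circular CNN for each simulated neuron, and the constructions for zero padding in \cite{HK,Stier} reserve channels for storage. Li, Lin and Shen \cite{LLS} treat circular CNNs with biases tied across positions. For one-channel inputs they prove $L^p$ universality among shift-invariant functions with two hidden channels, and state that one hidden channel is not enough. They do not compare with dense networks of equal width. Hanin and Sellke \cite{HS} show that ReLU networks of width $d$ are not uniformly universal on $d$ inputs. Their obstruction applies to dense and circulant networks alike, and our rigidity theorem refines their argument. To our knowledge, neither a separation at equal width for one channel nor an equality for several channels was known.

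We take only the architecture from \cite{Liu} and use neither of its theorems on ridge functions. As stated they conflict, since the target of its counterexample is a Lipschitz ridge function and is thus covered by its approximation theorem.

\section{Periodic CNN Architecture}

\subsection{Prelims}

Fix $d\ge3$, $2\le s\le d$ and $c\ge1$, and put $n=cd$. Positions are indexed by $0,\dots,d-1$ modulo $d$. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\R^d$ and let $Se_j=e_{j+1}$. The circulant matrices $C(w)=\sum_jw_jS^j$ form an algebra $\mathcal C$, and $C(w)e_0=w$. A vector in $\R^n$ consists of $c$ \emph{channels} in $\R^d$. We write
\[
\cA=M_c(\mathcal C)
\]
for the algebra of $c\times c$ block matrices with circulant blocks. The discrete Fourier transform of $x\in\R^d$ is
\[
\widehat x(k)=\sum_{j=0}^{d-1}x_j\omega^{-jk},\qquad \omega=e^{2\pi i/d}.
\]
The Euclidean norm is $|x|$, the vector of ones is $\one$, and $t_+=\max\{t,0\}$. Activations are continuous and act componentwise.

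\begin{defn}
An activation $\sigma$ \emph{has two slopes} if it is differentiable at two points where its derivatives are nonzero and different. It is a \emph{clip} if
\[
\sigma(t)=\alpha\min\{\max\{t,\gamma_-\},\gamma_+\}+\beta,
\]
where $\alpha\ne0$, $-\infty\le\gamma_-<\gamma_+\le\infty$, and at least one of $\gamma_\pm$ is finite.
\end{defn}

ReLU, ReLU6 and hard tanh are clips. Every clip reproduces ReLU on bounded sets:
\begin{equation}\label{eq:cliprelu}
t_+=\frac{\sigma(\gamma+\eta t)-\sigma(\gamma)}{\alpha\eta}
\end{equation}
for $|\eta|$ small, where $\gamma=\gamma_-$ and $\eta>0$ if $\gamma_-$ is finite, and $\gamma=\gamma_+$ and $\eta<0$ otherwise. A \emph{plateau} of $\sigma$ is a maximal interval of positive length on which $\sigma$ is constant.

\begin{lem}\label{lem:types}
Suppose that $\sigma$ is not affine, is $C^1$ outside a finite set, and has no bounded plateau. Then $\sigma$ has two slopes or is a clip.
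\end{lem}

\begin{proof}
If $\sigma$ does not have two slopes, then $\sigma'$ takes values in a set $\{0,\alpha\}$ with $\alpha\neq0$. By continuity it is constant on each $C^1$ piece. Both values occur because $\sigma$ is not affine. The pieces of slope $\alpha$ are consecutive because there is no bounded plateau.
\end{proof}

\begin{lem}\label{lem:block}
Let $\mathcal R\subset M_d(\R)$ be a subalgebra containing $I$. Let $\mathcal S$ be a closed set of $n\times n$ matrices that is closed under products. If $\mathcal S$ contains $\diag(B,I,\dots,I)$ for all $B\in\mathcal R$ and $W\otimes I$ for all $W\in M_c(\R)$, then $\mathcal S\supset M_c(\mathcal R)$.
\end{lem}

\begin{proof}
Permuting channels and multiplying gives all block diagonal matrices over $\mathcal R$. Conjugating $I+E_{ij}\otimes I$, $i\ne j$, by these gives $I+E_{ij}\otimes B$ for invertible $B\in\mathcal R$, and then for all $B\in\mathcal R$ by closedness. Block Gaussian elimination now gives every $T\in M_c(\mathcal R)$ whose leading principal block submatrices are invertible. For any $T$, the matrix $T+\eta I$ has this property for all but finitely many $\eta$.
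\end{proof}

\subsection{Periodic CNN}

\begin{defn}\label{def:cnn}
A \emph{periodic CNN} with $c$ channels and depth $J\ge1$ is given by $h^{(0)}(x)=x\in\R^n$ and
\[
h^{(j)}(x)=\sigma\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\dots,J,
\]
where
\begin{itemize}
\item each block of $T^{(j)}\in\cA$ has the form $w_0I+w_1S+\dots+w_sS^s$;
\item in each channel, $b^{(j)}$ is constant on the positions $i$ with $s\le i<d-s$.
\end{itemize}
The hypothesis space $\mathcal P$ consists of the functions $\ell\circ h^{(J)}$, over all depths, weights, biases and affine maps $\ell:\R^n\to\R$. The space $\mathcal F\supset\mathcal P$ of \emph{fully connected networks of width $n$} is defined in the same way, with the same $\sigma$ and arbitrary $T^{(j)}\in M_n(\R)$, $b^{(j)}\in\R^n$.
\end{defn}

For $c=1$ and ReLU this is the network of \cite{Liu}, except that we allow a constant term in $\ell$.

Let $\cM$ be the closure, under uniform convergence on compact sets, of the maps $\alpha h^{(J)}+\beta\one$, where $h^{(J)}$ comes from a periodic CNN and $\alpha,\beta\in\R$. The scalars $\alpha,\beta$ can be absorbed into a following layer, since $T\one$ is constant in each channel. Composition is continuous for this convergence, so $\cM$ is closed under composition. If $\Phi\in\cM$ and $\ell$ is affine, then $\ell\circ\Phi$ is a locally uniform limit of functions in $\mathcal P$.

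The next lemma combines the linearization of \cite{KL} with the filter factorization of \cite{Zhou}.

\begin{lem}\label{lem:affine}
If $\sigma'(t_0)$ exists and is nonzero for some $t_0$, then $\cM$ contains every map $x\mapsto Tx+u$ with $T\in\cA$ and $u\in\R^n$.
\end{lem}

\begin{proof}
If $T$ and $b$ are allowed in Definition~\ref{def:cnn}, then
\[
\frac{\sigma\big(\eta(Tx-b)+t_0\one\big)-\sigma(t_0)\one}{\eta\,\sigma'(t_0)}\longrightarrow Tx-b\qquad(\eta\to0)
\]
locally uniformly. A real polynomial in $S$ is a product of real polynomials of degree at most two, so $\diag(B,I,\dots,I)\in\cM$ for all $B\in\mathcal C$. Lemma~\ref{lem:block} gives $\cA\subset\cM$. Translations at position $0$ of any channel are allowed biases. Conjugating them by shifts and composing gives all translations.
\end{proof}

For clips we describe a network geometrically. The following maps were used for dense networks by Kim, Min and Park \cite{KMP}.

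\begin{defn}
For $a,v\in\R^n$ with $a\cdot v=1$ and $b\in\R$, the \emph{retraction} onto $\{a\cdot x\ge b\}$ along $v$ is
\[
\pi_{a,v,b}(x)=x+(b-a\cdot x)_+\,v.
\]
It is \emph{circular} if $a=T^\top e$ and $v=T^{-1}e$ for an invertible $T\in\cA$ and a standard basis vector $e$ of $\R^n$.
\end{defn}

For an invertible affine map $A(x)=Tx+u$ we have
\begin{equation}\label{eq:conj}
A^{-1}\circ\pi_{a,v,b}\circ A=\pi_{T^\top a,\;T^{-1}v,\;b-a\cdot u}.
\end{equation}

\begin{lem}[Normal form]\label{lem:normal}
Let $\sigma$ be a clip.
\begin{enumerate}
\item A fully connected network of width $n$ with invertible weight matrices satisfies $h^{(J)}=A\circ\pi_N\circ\dots\circ\pi_1$, with $A$ invertible affine and each $\pi_i$ a retraction. If the weight matrices lie in $\cA$, then so does the linear part of $A$, and each $\pi_i$ is circular.
\item Every circular retraction belongs to $\cM$.
\end{enumerate}
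\end{lem}

\begin{proof}
(1) Up to the final map $x\mapsto\alpha x+\beta\one$, the componentwise clip is a composition of the circular retractions $\pi_{e,e,\gamma_-}$ and $\pi_{-e,-e,-\gamma_+}$, where infinite thresholds are omitted. Move all affine maps to the output using \eqref{eq:conj}.

(2) Let $e$ be the basis vector at position $0$ of the first channel. Let $\tau\in\R^n$ have the entry $\gamma$ of \eqref{eq:cliprelu} there, and a fixed value in $(\gamma_-,\gamma_+)$ elsewhere. The map $x\mapsto(\sigma(\tau+\eta x)-\sigma(\tau))/(\alpha\eta)$ lies in $\cM$. It equals $\pi_{e,e,0}$ on any given compact set if $\eta$ is small and has the sign used in \eqref{eq:cliprelu}. Shifts and channel permutations carry $e$ to every other basis vector, so \eqref{eq:conj} and Lemma~\ref{lem:affine} give all circular retractions.
\end{proof}

Replacing each $T^{(j)}$ by $T^{(j)}+\eta I$ shows that every network is a locally uniform limit of networks of the same kind with invertible weight matrices.

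\section{Main Result}

\begin{mainthm}
Let $d\ge3$, $2\le s\le d$ and $c\ge1$. Let $\sigma$ be continuous, not affine, $C^1$ outside a finite set, and without a bounded plateau. Let $\Omega\subset\R^{cd}$ be compact with nonempty interior. Then the closures of $\mathcal P$ and $\mathcal F$ in $C(\Omega)$ are different if and only if $c=1$ and $\sigma$ is a clip.
\end{mainthm}

By Lemma~\ref{lem:types} there are three cases. Section~\ref{sec:pos} proves equality for activations with two slopes, and for clips with $c\ge2$. Section~\ref{sec:neg} finds the obstruction for clips with $c=1$, and Section~\ref{sec:ex} gives a fully connected network that meets it.

\subsection{Approximation of fully connected networks}\label{sec:pos}

When $\sigma$ has two slopes, a bias at one position creates a matrix that is not circulant, and this is enough. The argument is related to the factorization of complex matrices into diagonal and circulant ones \cite{HP}. Here the matrices are real and we start from a single diagonal matrix.

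\begin{thm}\label{thm:slopes}
If $\sigma$ has two slopes, then $\cM$ contains all affine maps of $\R^n$. Consequently every function in $\mathcal F$ is a locally uniform limit of functions in $\mathcal P$.
\end{thm}

\begin{proof}
\emph{Step 1: one diagonal matrix.} Choose $t_0,t_1$ with $\lambda=\sigma'(t_1)/\sigma'(t_0)\notin\{0,1\}$. Let $\tau\in\R^n$ equal $t_1$ at position $0$ of the first channel and $t_0$ elsewhere. As $\eta\to0$,
\[
\frac{\sigma(\tau+\eta x)-\sigma(\tau)}{\eta\,\sigma'(t_0)}\longrightarrow\diag(D,I,\dots,I)\,x,\qquad D=I+(\lambda-1)e_0e_0^\top .
\]
So this matrix lies in $\cM$. Exchanging $t_0$ and $t_1$ replaces $D$ by $D^{-1}$. Let $G$ be the closed subgroup of $GL_d(\R)$ generated by $D$ and the invertible circulants. Then $\diag(B,I,\dots,I)\in\cM$ for all $B\in G$.

\emph{Step 2: $G=GL_d(\R)$.} By the closed subgroup theorem $G$ is a Lie group. Its Lie algebra $\mathfrak g$ contains $\mathcal C$ and $D\mathcal CD^{-1}$. Write the complex span $\mathfrak g_\C$ in the orthonormal Fourier basis $d^{-1/2}(\omega^{jk})_j$, $0\le k<d$. In this basis $\mathfrak g_\C$ contains all diagonal matrices, and every entry of $e_0e_0^\top$ equals $1/d$. Given $k\ne l$, choose $m\notin\{k,l\}$, which is possible as $d\ge3$. The $(k,l)$ entry of $DE_{mm}D^{-1}\in\mathfrak g_\C$ is
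\[
(\lambda-1)(\lambda^{-1}-1)/d^2\ne0 .
\]
The space $\mathfrak g_\C$ is invariant under brackets with diagonal matrices. These operators are simultaneously diagonalizable, and $\C E_{kl}$ is one of their joint eigenspaces. Hence $E_{kl}\in\mathfrak g_\C$. Thus $\mathfrak g=M_d(\R)$, and $G$ contains all matrices of positive determinant. It also contains the circulant $I-\frac2d\one\one^\top$, of determinant $-1$.

\emph{Step 3: conclusion.} Lemma~\ref{lem:block} with $\mathcal R=M_d(\R)$ and Lemma~\ref{lem:affine} give all affine maps. Since $\cM$ also contains the componentwise map $\sigma$, it contains the hidden map of every fully connected network.
\end{proof}

\begin{rem}\label{rem:nolinear}
This approach is impossible for a clip, for any $c$: every invertible linear map $T\in\cM$ lies in $\cA$. Indeed, by Lemma~\ref{lem:normal}, $T$ is a limit of maps $\Phi_m=A_m\circ\Pi_m$, where $\Pi_m$ is a composition of retractions and $A_m$ is invertible affine with linear part in $\cA$. By Brouwer's theorem, for large $m$ the image of the unit ball under $\Phi_m$ contains a fixed ball $B$. Points moved by some retraction are sent into finitely many hyperplanes. So almost every $y\in B$ equals $A_m(x)=\Phi_m(x)$ for some $|x|\le1$. Therefore $A_m^{-1}\to T^{-1}$ uniformly on $B$, and $T\in\cA$.
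\end{rem}

For clips we therefore simulate the retractions of a dense network and not its matrices. Let $c\ge2$ and write $x=(p,q,z)$, where $p,q\in\R^d$ are the first two channels and $z$ contains the others, if any.

\begin{lem}\label{lem:allowed}
Let $m\in\R$ and $a\cdot x=p_0-mq_0$. For arbitrary $Q$, $Z$ and $b$, the retraction $\pi_{a,v,b}$ with $v=(e_0+mQ,\,Q,\,Z)$ is circular.
\end{lem}

\begin{proof}
Put $T_1(p,q,z)=(p-mq,q,z)$ and $T_2(p,q,z)=(p,\,q-C(Q)p,\,z-C(Z)p)$, where $C(Z)p$ is formed channel by channel. Then $T=T_2T_1\in\cA$ is invertible, its first row is $a$, and $Tv=(e_0,0,0)$.
\end{proof}

For a fixed $m$ these directions fill only a proper affine subspace of $\{a\cdot v=1\}$. To gain the missing directions we use all the tangent half-spaces of a parabolic cylinder, so that $m$ varies from point to point. Fix $\varepsilon>0$, a vector $Z$ and a smooth bounded function $Q:\R\to\R^d$. Define
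\[
\rho(x)=p_0-\tfrac\varepsilon2q_0^2,\qquad X(x)=\big(e_0+\varepsilon q_0\,Q(\rho(x)),\ Q(\rho(x)),\ Z\big).
\]
Then $\nabla\rho\cdot X=1$. The flow $\varphi_t$ of $X$ exists for all time, since $q$ and $z$ have bounded velocity and the velocity of $p$ is $O(1+|q_0|)$. Let
\[
\Psi(x)=\varphi_{(-\rho(x))_+}(x).
\]
This map fixes the convex set $\{\rho\ge0\}$ and carries every other point to its boundary along $X$.

\begin{lem}[Curved retractions]\label{lem:sweep}
If $\sigma$ is a clip and $c\ge2$, then $\Psi\in\cM$.
\end{lem}

\begin{proof}
\emph{Step 1: the scheme.} Fix a compact set $K$ and an integer $L\ge1$ with $\rho\ge-L$ on $K$. Put $\mu=\sup|Q|$ and $Y=1+4L\mu+\max_K|q_0|$. Let $\delta$ be the reciprocal of a large integer and let $\tau_j=-L+j\delta$. For $y\in\delta\Z\cap[-Y,Y]$ consider the affine function
\[
\rho_y(x)=p_0-\varepsilon yq_0+\tfrac\varepsilon2y^2=\rho(x)+\tfrac\varepsilon2(q_0-y)^2 .
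\]
By Lemma~\ref{lem:allowed} the maps
\[
\pi_{j,y}(x)=x+(\tau_j-\rho_y(x))_+\,v_{j,y},\qquad v_{j,y}=\big(e_0+\varepsilon y\,Q(\tau_j),\ Q(\tau_j),\ Z\big),
\]
are circular retractions. In round $j=1,\dots,L/\delta$ apply $\pi_{j,y}$ once for each $y$, in any order. The composition $\Psi_\delta$ of all rounds lies in $\cM$. It fixes $\{\rho\ge0\}$, because $\rho_y\ge\rho$ and $\tau_j\le0$.

\emph{Step 2: one round.} Regard $\pi_{j,y}$ as a motion with velocity $v_{j,y}$ lasting for the time $(\tau_j-\rho_y)_+$. A point of $K$ then follows a polygonal trajectory. While $\pi_{j,y}$ moves the point we have $\rho_y\le\tau_j$, so
\[
\tfrac\varepsilon2(q_0-y)^2\le\tau_j-\rho,\qquad \dot\rho=1-\varepsilon(q_0-y)\,Q_0(\tau_j).
\]
As long as $\rho\ge\tau_j-3\delta$, and for $\delta$ small, this gives
\begin{equation}\label{eq:speed}
|q_0-y|\le\sqrt{6\delta/\varepsilon},\qquad|\dot\rho-1|\le\mu\sqrt{6\varepsilon\delta}\le\tfrac12 .
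\end{equation}
Suppose round $j$ starts with $\rho\ge\tau_j-2\delta$. Then $\rho$ increases and \eqref{eq:speed} holds during every motion of the round. Since $\rho\le\tau_j$ during each motion, the round lasts at most $4\delta$.

\emph{Step 3: induction on rounds.} Round $1$ starts with $\rho\ge\tau_1-\delta$. Suppose that the hypothesis of Step 2 holds for rounds $1,\dots,j$. They last at most $4L$ in total, so $|q_0|\le Y-1$ throughout. Choose a grid point $y$ within $\delta$ of the value of $q_0$ at the start of round $j$. Just after $\pi_{j,y}$ is applied, $\rho_y\ge\tau_j$ and $|q_0-y|\le(1+4\mu)\delta$. Hence, for $\delta$ small,
\[
\rho\ge\tau_j-\tfrac\varepsilon2(1+4\mu)^2\delta^2\ge\tau_j-\delta=\tau_{j+1}-2\delta ,
\]
and this persists to the end of the round. So the hypothesis holds for every round.

\emph{Step 4: convergence.} The trajectories have bounded speed and last at most $4L$, so they stay in a compact set independent of $\delta$. By \eqref{eq:speed} and $|\rho-\tau_j|\le2\delta$, their velocity differs from $X$ by $O(\sqrt\delta)$. A trajectory with $\rho(x)<0$ ends with $-\delta\le\rho\le0$, so its duration is $-\rho(x)+O(\sqrt\delta)$. Gronwall's inequality gives $\sup_K|\Psi_\delta-\Psi|=O(\sqrt\delta)$.
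\end{proof}

It remains to choose $Q$ so that the trajectories are thin helices around straight lines of a prescribed direction. Producing a missing direction by fast oscillation is a standard device of convex integration and control theory \cite{Gromov,SL}.

\begin{thm}\label{thm:channels}
If $\sigma$ is a clip and $c\ge2$, then $\cM$ contains every retraction of $\R^n$. Consequently every function in $\mathcal F$ is a locally uniform limit of functions in $\mathcal P$.
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} Given $a$, let $T\in\cA$ have first row $a$ and agree with the identity outside its first block row. It is invertible when its upper left block is, which holds for a dense set of $a$. By \eqref{eq:conj}, Lemma~\ref{lem:affine} and the closedness of $\cM$, it suffices to treat
\[
\pi(x)=x+(-p_0)_+\,v,\qquad v=(e_0+U,\ V,\ Z),\quad U_0=0,
\]
where $U,V,Z$ are otherwise arbitrary.

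\emph{Step 2: oscillation.} For $\xi>0$ apply Lemma~\ref{lem:sweep} with
\[
Q(t)=V+\sqrt{2\xi/\varepsilon}\,\big(\cos(\xi t)\,e_0+\sin(\xi t)\,U\big).
\]
Let $r=(-\rho(x))_+$. If $r>0$, parametrize the trajectory of $x=(p,q,z)$ by $t=\rho\in[-r,0]$. The total change of $z$ is $rZ$, and that of $q$ is $rV+O(\xi^{-1/2})$. Here and below the constants depend on $\varepsilon$ and $v$, and are uniform for $x$ in a compact set. Since $U_0=0$,
\[
q_0(t)=g(t)+\sqrt{2/(\varepsilon\xi)}\,\sin(\xi t),
\]
where $g(t)=q_0+(t+r)V_0+\sqrt{2/(\varepsilon\xi)}\,\sin(\xi r)$ is affine in $t$. The change of $p$ is
\[
re_0+\varepsilon\int_{-r}^0q_0(t)\,Q(t)\,dt .
\]
The product of the two oscillating parts contributes
\[
2\int_{-r}^0\big(\sin(\xi t)\cos(\xi t)\,e_0+\sin^2(\xi t)\,U\big)\,dt=rU+O(\xi^{-1}).
\]
The two mixed products contribute $O(\xi^{-1/2})$, by integration by parts. The product of $g$ and $V$ contributes $\varepsilon(rq_0+\frac12r^2V_0)V+O(\xi^{-1/2})$.

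\emph{Step 3: two limits.} Letting $\xi\to\infty$, we find that $\cM$ contains
\[
x\longmapsto x+rv+\varepsilon\big(rq_0+\tfrac12r^2V_0\big)(V,0,0),\qquad r=\big(\tfrac\varepsilon2q_0^2-p_0\big)_+ .
\]
Letting $\varepsilon\to0$ gives $\pi\in\cM$. The last assertion follows from Lemma~\ref{lem:normal}(1), since the affine map $A$ is absorbed by the readout $\ell$.
\end{proof}

Both theorems hold with the same proofs for vector-valued affine readouts.

\subsection{Impossibility for one channel with a clip}\label{sec:neg}

From now on $c=1$ and $\sigma$ is a clip. We prove the negative results for a class containing $\mathcal P$. A \emph{circulant network} is a function $\ell\circ h^{(J)}$ with arbitrary circulant weight matrices and arbitrary biases. With one channel, the normal of a circular retraction determines its direction.

\begin{lem}[Equal phases]\label{lem:phase}
If $\pi_{a,v,b}$ is circular, then $\overline{\widehat a(k)}\,\widehat v(k)=1$ for every $k$. In particular $\widehat v(k)$ is a positive multiple of $\widehat a(k)$.
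\end{lem}

\begin{proof}
Since $T$ commutes with $S$, we have $a\cdot S^jv=e^\top TS^jT^{-1}e=e^\top S^je$. This is $1$ for $j=0$ and $0$ for $0<j<d$. By Parseval's identity it also equals $\frac1d\sum_k\overline{\widehat a(k)}\,\widehat v(k)\,\omega^{-jk}$. Now invert the Fourier transform.
\end{proof}

Hanin and Sellke \cite{HS} follow level sets backwards through the layers to show that they are unbounded. We do the same inside a ball where all the relevant half-spaces are nearly parallel, and there Lemma~\ref{lem:phase} controls the direction of travel. A \emph{sector of half-angle} $\theta$ is a set $\{t\zeta e^{i\phi}:t\ge0,\ |\phi|\le\theta\}\subset\C$, where $|\zeta|=1$. We call $\zeta$ its axis.

\begin{thm}[Rigidity of level sets]\label{thm:rigid}
Let $F$ be a circulant network with invertible weight matrices. Let $R>0$ and $0<\theta<\pi/2$. There are a closed ball $B$ of radius $R$ contained in $\{|x|\le5dR/\sin^2\theta\}$, a frequency $k$, and a sector $\Sigma$ of half-angle $\theta$ with the following property. Every point of $B$ is the start of a polygonal path $x(t)$ in $B$ which ends on $\partial B$, on which $F$ is constant, and which satisfies
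\[
\widehat{x(t')}(k)-\widehat{x(t)}(k)\in\Sigma\qquad\text{whenever }t\le t'.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:normal}, $F=\ell\circ\pi_N\circ\dots\circ\pi_1$ with $\ell$ affine and $\pi_i=\pi_{a_i,v_i,b_i}$ circular. The points moved by $\pi_i$ form an open half-space
\[
H_i=\{x:\nu_i\cdot x>\beta_i\},\qquad\nu_i=-a_i/|a_i| .
\]
Define $r$ by $r+R=4dR/\sin^2\theta$, and note that $r\ge R$.

If $\beta_i\ge r$ for all $i$, then $F=\ell$ on $B=\{|x|\le R\}$. In this case take straight paths in one fixed direction $u\ne0$ along which $\ell$ is constant, any $k$, and a sector containing $\widehat u(k)$. Otherwise let $j$ be the first index with $\beta_j<r$.

\emph{Step 1: the ball.} Let $B$ have centre $(r+R)\nu_j$ and radius $R$. It lies in $H_j$, and $|x|\le r+2R\le5dR/\sin^2\theta$ on $B$. Call $i\le j$ \emph{relevant} if $\overline{H_i}$ meets $B$. For a relevant $i<j$ we have $(r+R)\,\nu_i\cdot\nu_j+R\ge\beta_i\ge r$, and so
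\[
|\nu_i-\nu_j|^2=2-2\,\nu_i\cdot\nu_j\le\frac{4R}{r+R}=\frac{\sin^2\theta}{d}.
\]

\emph{Step 2: the frequency.} Since $\sum_k|\widehat{\nu_j}(k)|^2=d$, some $k$ has $|\widehat{\nu_j}(k)|\ge1$. Let $\Sigma$ be the sector of half-angle $\theta$ around $\widehat{\nu_j}(k)$. For every relevant $i$,
\[
|\widehat{\nu_i}(k)-\widehat{\nu_j}(k)|\le\sqrt d\,|\nu_i-\nu_j|\le\sin\theta ,
\]
so $\widehat{\nu_i}(k)\in\Sigma$. By Lemma~\ref{lem:phase}, $-\widehat{v_i}(k)\in\Sigma$.

\emph{Step 3: the path.} Let $K_i=\R^d\setminus\bigcup_{l<i}H_l$. This is a closed convex set on which $\pi_1,\dots,\pi_{i-1}$ act as the identity. Given $x\in B$, let $i\le j$ be the first index with $x\in H_i$. Then $x\in K_i\cap\overline{H_i}$.

The map $\pi_i$ is constant on the ray $x-tv_i$, $t\ge0$. Hence $F$ is constant on the part of this ray inside $K_i$. If the ray leaves $K_i$, its last point in $K_i$ lies in $\overline{H_l}$ for some $l<i$, and thus in $K_l\cap\overline{H_l}$. Continue from there in the direction $-v_l$, and repeat. The index decreases each time and $K_1=\R^d$, so the construction ends with an infinite ray.

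Stop this path when it first meets $\partial B$. All indices used until then are relevant. So the $k$th Fourier coefficient of the velocity lies in $\Sigma$, which is a convex cone.
\end{proof}

For functions on the torus $\mathbb T^d=\R^d/\Z^d$ the position of $B$ does not matter, and we obtain a global restriction.

\begin{cor}\label{cor:torus}
Let $f:\R^d\to\R$ be $\Z^d$-periodic and a locally uniform limit of circulant networks. Then there are a frequency $k$ and a unit complex number $\zeta$ such that every $x\in\R^d$ lies in an unbounded connected subset of
\[
\big\{y:\ f(y)=f(x),\ \ \widehat y(k)-\widehat x(k)\in[0,\infty)\,\zeta\big\}.
\]
\end{cor}

\begin{proof}
For each integer $m\ge d$ apply Theorem~\ref{thm:rigid}, with $R=2m$ and $\theta=1/m$, to a network within $1/m$ of $f$ on the large ball. Along a subsequence $k$ is constant and the axes of the sectors converge to some $\zeta$. Given $x$, an integer translate of $x$ lies within $\sqrt d/2\le m$ of the centre of $B$. Translating its path back gives a path from $x$ that reaches distance $m$ from $x$, and on which $|f-f(x)|\le2/m$.

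Fix $L>0$ and stop these paths when they first reach distance $L$. A subsequence converges in the Hausdorff metric. The limit is a connected subset of the displayed set, and it contains $x$ and a point at distance $L$. Take the union over $L$.
\end{proof}

\subsection{A concrete counterexample}\label{sec:ex}

Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. Define $f:\mathbb T^d\to[0,1]$ by
\[
f(x)=\Big(1-4\big\langle x_1-2\langle x_0\rangle\big\rangle-4\sum_{j=2}^{d-1}\langle x_j\rangle\Big)_+ .
\]
On each slab $i/2\le x_0\le(i+1)/2$, $i\in\Z$, this is a function of $d-1$ linear variables. It equals $1$ on a family of zigzag curves and vanishes outside tubes around them.

\begin{thm}\label{thm:example}
Let $\sigma$ be a clip and $B^*=\{x\in\R^d:|x|\le20d^{3/2}\}$.
\begin{enumerate}
\item On every compact set, $f$ is computed exactly by a fully connected network of width $d$. On $B^*$, depth $O(d^{3/2})$ suffices.
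\item Every circulant network $F$ satisfies $\|F-f\|_{C(B^*)}\ge\frac12$, which is the error of the constant $\frac12$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By \eqref{eq:cliprelu} we may use ReLU. One neuron with a large bias carries a bounded quantity through a layer. Let the compact set lie in $[-L,L]^d$, with $L$ a positive integer.

For $i=-2L+1,\dots,2L$ in turn, retract onto $\{x_0\ge i/2\}$ along $e_0\pm2e_1$. The sign is that of the slope of $\langle\cdot\rangle$ on $[(i-1)/2,i/2]$. Each retraction takes one layer, in which one neuron computes $(x_0-i/2)_+$ and the others carry $x_1\mp2x_0,x_2,\dots,x_{d-1}$. Before step $i$ all points have $x_0\ge(i-1)/2$, so $x_1-2\langle x_0\rangle$ is preserved. The composition is
\[
x\longmapsto\big(L,\ x_1-2\langle x_0\rangle,\ x_2,\dots,x_{d-1}\big).
\]

One neuron is now free. Using $|t|=t_++(-t)_+$, one layer can take the absolute value of a shifted coordinate while carrying the other $d-2$. Choose $m=O(\log 2L)$ with $2^m\ge L+1$. The successive maps $|t|,\ |t-2^{m-1}|,\ |t-2^{m-2}|,\dots,|t-1|$ preserve $\langle t\rangle$ and bring $[-2^m,2^m]$ into $[0,1]$. There $\langle t\rangle=\frac12-|t-\frac12|$. Do this for each of the $d-1$ coordinates and finish with one ReLU. The depth is $4L+O(d\log2L)$.

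(2) Suppose that $\|F-f\|_{C(B^*)}<\frac12$. After a small perturbation the weight matrices are invertible. Apply Theorem~\ref{thm:rigid} with $R=2\sqrt d$ and $\theta=\pi/4$, so that $B\subset B^*$. Let $y\in\Z^d$ be within $\sqrt d/2$ of the centre of $B$, and follow the path that starts at $y$. Since $f(y)=1$, we have $F>\frac12$ and hence $f>0$ along the whole path.

The set $\{f>0\}$ is the disjoint union of the integer translates of the open tube
\[
\Big\{x:\ \big|x_1-2\langle x_0\rangle\big|+\sum_{j\ge2}|x_j|<\tfrac14\Big\},
\]
so the path stays in the translate through $y$. The points of this tube with $|x_0-y_0|\le1$ are within $\sqrt2+\frac14<2$ of $y$. The end of the path is at distance at least $\frac32\sqrt d>2$ from $y$. So for some sign $\kappa=\pm1$ the path passes first through a point $y'$ and later through a point $y''$ of the form
\[
y'=y+\tfrac\kappa2e_0+e_1+u',\qquad y''=y+\kappa e_0+u'',\qquad\|u'\|_1,\|u''\|_1<\tfrac14 .
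\]
The increments $z_1=\widehat{y'}(k)-\widehat y(k)$ and $z_2=\widehat{y''}(k)-\widehat{y'}(k)$ lie in a sector of total angle $\pi/2$. Hence $|z_1-z_2|\le|z_1+z_2|$. But $|\widehat{e_0}(k)|=|\widehat{e_1}(k)|=1$ for every $k$, and $|\widehat u(k)|\le\|u\|_1$ for every $u$. Therefore
\begin{align*}
|z_1+z_2|&=\big|\kappa\,\widehat{e_0}(k)+\widehat{u''}(k)\big|<\tfrac54,\\
|z_1-z_2|&=\big|2\,\widehat{e_1}(k)+2\,\widehat{u'}(k)-\widehat{u''}(k)\big|>2-\tfrac34=\tfrac54,
\end{align*}
a contradiction.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
We have $\mathcal P\subset\mathcal F$. By Lemma~\ref{lem:types} and Theorems~\ref{thm:slopes} and~\ref{thm:channels}, the closures agree unless $c=1$ and $\sigma$ is a clip. In that case, both $\mathcal F$ and the class of circulant networks are invariant under translations and dilations of the input. We may therefore assume $B^*\subset\Omega$, and Theorem~\ref{thm:example} applies.
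\end{proof}

\begin{rem}[An arbitrarily small leak]
Let $c=1$ and $\sigma(t)=\max\{t,\lambda t\}$ with $0\le\lambda<1$. If $\lambda>0$, the iterates of $\sigma$ converge to ReLU locally uniformly, so $f$ lies in the closure of $\mathcal F$. By Theorem~\ref{thm:slopes} it lies in the closure of $\mathcal P$. Thus the distance from $f$ to $\mathcal P$ in $C(B^*)$ is $0$ for every $0<\lambda<1$, and $\frac12$ for $\lambda=0$.
\end{rem}

\paragraph{Summary.}
If the activation has two slopes, the biases recover every dense matrix. If it is a clip, no new invertible matrix can be recovered, but with two or more channels every retraction can, and this suffices. With a clip and one channel, every retraction is in phase with its normal at each frequency. No depth overcomes this constraint.

\section{Further Questions and Future Work}

\begin{itemize}
\item \textbf{The cost in depth.} Theorems~\ref{thm:slopes} and~\ref{thm:channels} are qualitative. How many layers does a periodic CNN need to simulate one dense layer to a given accuracy?

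\item \textbf{The exceptional closure.} Theorem~\ref{thm:rigid} and Corollary~\ref{cor:torus} give necessary conditions for approximation by one-channel ReLU networks. Is there an intrinsic description of their closure on a cube? Is it nowhere dense in the closure of $\mathcal F$?

\item \textbf{Staircase activations.} The only non-affine piecewise $C^1$ activations that our theorems omit have a single nonzero slope and a bounded plateau. For which of them does weight sharing reduce the closure?

\item \textbf{Other patterns of sharing.} For which subalgebras of $M_n(\R)$ do ReLU networks with weights in the subalgebra have the same closure as fully connected networks? We have shown that $M_c(\mathcal C)$ is one exactly when $c\ge2$.
\end{itemize}

\end{document}
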